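# Ranking without Abstention: Optimal $\mathcal H$-Consistency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Mohri and Zhong proved $\mathcal H$-consistency bounds for rankers that abstain on pairs at distance at most $\gamma$. Their bounds diverge as $\gamma\to0$, and they showed that no distribution-free bound holds at $\gamma=0$. We determine how far these bounds can be improved when the items have a density on $\mathbb R^d$. For bipartite ranking with the hinge loss and a bounded density, the optimal bound at surrogate error $\epsilon$ has order $\min\{\epsilon/\gamma,\ \epsilon^{2d/(2d+1)}\}$. Our upper and lower bounds match within a numerical factor, and the lower bound is attained by an exact surrogate minimizer on linearly separable data. As a consequence, never abstaining is minimax optimal up to a numerical factor as $\epsilon\to0$. If the density is also bounded below and $d\ge2$, linear functions and one-hidden-layer networks satisfy a linear bound with no abstention. This fails for general Lipschitz functions, whose optimal exponent on the cube is exactly $1-1/(d^2+d+1)$.

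## 1. Introduction

A score-based ranker is usually trained with a pairwise surrogate loss, such as the hinge loss (Joachims, 2002) or the exponential loss (Freund et al., 2003), and judged by how often it misorders a pair. An *$\mathcal H$-consistency bound* (Awasthi et al., 2022) converts the surrogate error of a function in a hypothesis set $\mathcal H$ into a guarantee on its misranking error.

Mao, Mohri and Zhong (2023a,b) found an obstacle to such bounds. A norm-constrained model gives almost the same score to two nearby items, so the surrogate barely notices their order. They proposed abstaining on all pairs within distance $\gamma$, and proved bounds of order $\epsilon/\gamma$ for the hinge and sigmoid losses. Here $\epsilon$ is the surrogate estimation error plus the minimizability gap. They left the choice of $\gamma$ open. Mohri and Zhong (2026) met the same obstacle in preference learning and avoided it by imposing margins.

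These negative results put all the mass on a single pair of items. If the items have a density, how much abstention is needed?

A first answer is to count every close pair as an error and optimize $\gamma$, which gives $\epsilon^{d/(d+1)}$. We show that this is optimal in general pairwise ranking. In bipartite ranking it is not, and we find the optimal rates. The table lists the largest $\alpha$ for which a bound $O(\epsilon^\alpha)$ holds without abstention. It is stated for the hinge loss, $d\ge2$, Lipschitz constant $L\ge3$ and density parameter $\kappa\ge4$.

| Scenario | Density | Hypothesis set | Optimal $\alpha$ | Theorems |
|---|---|---|---|---|
| General | bounded above, or uniform | linear, one hidden layer, or Lipschitz | $1-\frac1{d+1}$ | 1 |
| Bipartite | bounded above | linear, one hidden layer, or Lipschitz | $1-\frac1{2d+1}$ | 3, 6 |
| Bipartite | bounded above and below | Lipschitz for $\ell_\infty$ | $1-\frac1{d^2+d+1}$ | 5, 8 |
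| Bipartite | bounded above and below | linear or one hidden layer | $1$ | 4 |

We make no assumption on the labels. Our bounds contain minimizability gaps, as do those that they improve.

**Technical novelty.** The earlier bounds compare the target and surrogate losses one pair at a time. Our bipartite bounds use three interactions between different pairs.

- Two misranked pairs force a third. This yields a sharp inequality, valid for every distribution, that limits the regret hidden by abstention (Theorem 2).
- A shallow network cannot have maximal slope in all directions. We deduce that its minimizability gap already pays for all close pairs.
- A Lipschitz function can have nearly maximal slope from a point to almost all others. We show that such points lie in thin tubes, and matter only near the vertices of the cube.

**Structure of the paper.** Section 2 treats general pairwise ranking. Section 3 gives the upper bounds for bipartite ranking, and Section 4 the matching examples. Related work is discussed in Appendix A, and all proofs are in Appendices B–H.

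## 2. General Pairwise Ranking without Abstention

### 2.1 Preliminaries

Let $\|\cdot\|$ be the $\ell_p$ norm on $\mathbb R^d$, $p\in[1,\infty]$, and let $q$ be conjugate to $p$. Write $B(x,r)$ for the closed ball, $\mathcal X=B(0,1)$ for the input space, and $\lambda$ for the uniform distribution on $\mathcal X$. For $x\in\mathcal X$ and $r\le2$,
$$(r/2)^d\le\lambda(B(x,r))\le r^d. \tag{1}$$
The first inequality holds because the ball contains $x+\frac r2(\mathcal X-x)\subseteq\mathcal X$. The second holds for all $r$.

The two items of a pair are drawn independently from a marginal $\mu$. For $\kappa\ge1$, we call $\mu$ **$\kappa$-bounded** if it has a density $f\le\kappa^d$ with respect to $\lambda$. We call it **$\kappa$-regular** if it has a density with $\sup f\le\kappa^d\inf f$. Every $\kappa$-regular marginal is $\kappa$-bounded.

Throughout, $\mathcal H$ is one of the following sets:

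- $\mathcal H_{\rm lin}=\{x\mapsto w\cdot x+b:\ \|w\|_q\le W,\ |b|\le B_0\}$, with $L=W$;
- $\mathcal H_{\rm NN}=\{x\mapsto\sum_{j=1}^n v_j(w_j\cdot x+b_j)_+:\ \|v\|_1\le\Lambda,\ \|w_j\|_q\le W,\ |b_j|\le B_0\}$, with $B_0\ge W$ and $L=\Lambda W$;
- $\mathcal H_{\rm Lip}$, the set of all $L$-Lipschitz functions on $\mathcal X$.

Each set consists of $L$-Lipschitz functions. Up to an additive constant, each contains every $x\mapsto w\cdot x$ with $\|w\|_q\le L$. Hence $h(x)-h(x')$ ranges over exactly $[-L\|x-x'\|,L\|x-x'\|]$.

In general pairwise ranking, a pair has a label $y\in\{\pm1\}$, equal to $+1$ with probability $\eta(x,x')$. The misranking loss is $1_{y\ne\operatorname{sign}(h(x')-h(x))}$, with $\operatorname{sign}(0)=1$. The *abstention loss* with threshold $\gamma$ equals the misranking loss if $\|x-x'\|>\gamma$, and a cost $c$ otherwise. The surrogate loss is $\Phi(y(h(x')-h(x)))$, and we consider
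$$\Phi_{\rm hinge}(t)=(1-t)_+,\qquad\Phi_{\rm sig}(t)=1-\tanh t,\qquad\Phi_{\exp}(t)=e^{-t}.$$
A sigmoid with slope $k$ is covered by replacing $L$ with $kL$.

For a loss $\mathsf L$, let $\mathcal R_{\mathsf L}(h)$ be the expected loss and $\mathcal R^*_{\mathsf L}(\mathcal H)$ its infimum over $\mathcal H$. Let $\mathcal C_{\mathsf L}(h,x,x')$ be the expected loss given $(x,x')$, and $\mathcal C^*_{\mathsf L}(x,x')$ its infimum over $\mathcal H$. The *calibration gap* is $\mathcal C_{\mathsf L}-\mathcal C^*_{\mathsf L}$, and the *minimizability gap* is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal R^*_{\mathsf L}(\mathcal H)-\mathbb E[\mathcal C^*_{\mathsf L}]$. Thus
$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)=\mathbb E[\mathcal C_{\mathsf L}-\mathcal C^*_{\mathsf L}].$$
We denote this quantity by $\mathcal T_\gamma(h)$ for the abstention loss and by $\mathcal S_\Phi(h)$ for the surrogate loss. We drop $h$ and $\Phi$ when they are clear. For a given $L$, neither quantity depends on which of the three sets is used. Note that $\mathcal T_0(h)$ is the excess misranking error over the Bayes error, and that $\inf_{h\in\mathcal H}\mathcal S_\Phi(h)=\mathcal M_\Phi(\mathcal H)$.

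For the hinge and sigmoid losses, Theorems 1 and 2 of Mao et al. (2023a) give, in both ranking scenarios,
$$\mathcal T_\gamma(h)\le\frac43\cdot\frac{\mathcal S_\Phi(h)}{\min\{L\gamma,1\}}. \tag{2}$$

### 2.2 $\mathcal H$-consistency bounds for the pairwise misranking loss

Our first result is the baseline for the rest of the paper.

**Theorem 1 (Optimal bound for general pairwise ranking).** *Let $\Phi$ be the hinge or sigmoid loss. If $\mu$ is $\kappa$-bounded, then every $h\in\mathcal H$ satisfies*
$$\mathcal T_0\le\tfrac43\mathcal S+\tfrac73(\kappa\mathcal S/L)^{\frac d{d+1}}.$$
*For $\mu=\lambda$, there are label distributions and hypotheses with $\mathcal S>0$ arbitrarily small and $\mathcal T_0\ge\frac14(\mathcal S/L)^{\frac d{d+1}}$.*

In this scenario the labels of distant pairs say nothing about those of close pairs, so optimizing $\gamma$ in (2) already gives the best exponent. The proof is in Appendix C.

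## 3. Bipartite Ranking without Abstention

### 3.1 Preliminaries

Each item now has its own label, equal to $+1$ with probability $\eta(x)$, and the two labeled items are independent. When their labels agree, the misranking and surrogate losses are zero. Otherwise, let $t$ be the score of the positive item minus that of the negative one. The misranking loss is $1_{t<0}+\frac121_{t=0}$ and the surrogate loss is $\Phi(t)$. The abstention loss, $\mathcal T_\gamma$ and $\mathcal S_\Phi$ are defined as before. Computing the calibration gap (Mao et al., 2023a, Appendix D) gives
$$\mathcal T_\gamma(h)=\mathbb E\Big[(\eta(X)-\eta(X'))_+\big(1_{h(X)<h(X')}+1_{h(X)\le h(X')}\big)1_{\|X-X'\|>\gamma}\Big]. \tag{3}$$

### 3.2 The regret hidden by abstention

Let $\beta=\sup_{x\in\operatorname{supp}\mu}\mu(B(x,\gamma))$ be the largest abstention rate of an item.

**Theorem 2 (Sharp bound on the hidden regret).** *For every distribution and every measurable $h$,*
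$$(\mathcal T_0-\mathcal T_\gamma)^2\le2\beta^2(\mathcal T_0+\mathcal T_\gamma),\qquad\text{and hence}\qquad\mathcal T_0\le3\mathcal T_\gamma+2\beta^2.$$
*No constant smaller than $2$ makes the first inequality valid in all dimensions, even for $p=2$ and linear $h$.*

For example, suppose that a ranker abstains on at most $1\%$ of the comparisons of each item and is Bayes optimal on the others. Counting pairs gives $\mathcal T_0\le10^{-2}$, whereas Theorem 2 gives $\mathcal T_0\le2\cdot10^{-4}$. The proof, in Appendix D, counts the misranked pairs obtained by exchanging the negative items of two hidden ones.

### 3.3 $\mathcal H$-consistency bounds for bounded marginals

**Theorem 3 (Bounds for bounded marginals).** *Let $\mu$ be $\kappa$-bounded, $h\in\mathcal H$ and $\gamma\ge0$. For the hinge and sigmoid losses,*
$$\mathcal T_\gamma\le4\mathcal S+\min\Big\{\frac{4\mathcal S}{3L\gamma},\ 6\Big(\frac{\kappa\mathcal S}L\Big)^{\frac{2d}{2d+1}}\Big\}.$$
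*For the exponential loss, $\mathcal T_0\le3\sqrt{2\mathcal S}+8(\kappa\mathcal S/L)^{\frac{2d}{2d+1}}$.*

A fraction with denominator zero is read as $+\infty$. The divergence in (2) therefore stops at $\gamma\approx\mathcal S^{1/(2d+1)}$. The exponential loss keeps its square-root rate at $\gamma=0$. The proof is in Appendix E.

### 3.4 $\mathcal H$-consistency bounds for regular marginals

For the two hypothesis sets of Mao et al. (2023a), a two-sided density bound makes abstention unnecessary even for the linear rate.

**Theorem 4 (Linear bound without abstention).** *Let $d\ge2$, let $\mathcal H$ be $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm NN}$, and let $\Phi$ be the hinge or sigmoid loss. If $\mu$ is $\kappa$-regular, then every $h\in\mathcal H$ satisfies*
$$\mathcal T_0(h)\le\frac{128\,\kappa\,\mathcal S_\Phi(h)+240\,\mathcal M_\Phi(\mathcal H)}{\min\{L,1\}}\le\frac{368\,\kappa\,\mathcal S_\Phi(h)}{\min\{L,1\}}.$$
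*Conversely, $h=0$ satisfies $\mathcal T_0\ge\mathcal S/(4\min\{L,1\})$ for every distribution.*

The constants do not depend on the dimension, the norm or the width, although the density may vary by a factor $\kappa^d$. The proof (Appendix F) is a lower bound on $\mathcal M_\Phi(\mathcal H)$: if the labels vary enough at small scales for close pairs to matter, then the right-hand side of (2) is already large.

The remaining question is whether this extends to all Lipschitz functions. We answer it for the $\ell_\infty$ norm, which is the norm used in the experiments of Mao et al. (2023a).

**Theorem 5 (Bound for Lipschitz functions).** *Let $p=\infty$, and let $\Phi$ be the hinge or sigmoid loss. There is a constant $C=C(d,L,\kappa)$ such that, for every $\kappa$-regular $\mu$, every $\eta$ and every $h\in\mathcal H_{\rm Lip}$,*
$$\mathcal T_0\le C\,\mathcal S^{\frac{d^2+d}{d^2+d+1}}.$$

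The proof is in Appendix G. Theorem 8 below shows that this exponent is exact.

## 4. Limits of Improvement

### 4.1 Negative results for bounded marginals

Define
$$\omega(\gamma,\epsilon)=\min\Big\{\frac\epsilon{L\gamma},\ \Big(\frac{\kappa\epsilon}L\Big)^{\frac{2d}{2d+1}}\Big\}.$$

**Theorem 6 (Matching lower bound).** *Let $d\ge2$, $L\ge3$ and $\kappa\ge4$, and let $h(x)=Lx_1$. There is $\epsilon_0(d,L,\kappa)>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $0\le\gamma\le1/(4L)$. Some linearly separable distribution with a $\kappa$-bounded marginal satisfies*
$$\mathcal S_{\Phi_{\rm hinge}}(h)\le\epsilon\qquad\text{and}\qquad\mathcal T_\gamma(h)\ge\omega(\gamma,\epsilon)/72.$$
*Any one of the following can be required in addition:*

*(a) $h$ exactly minimizes the expected hinge loss over $\mathcal H_{\rm lin}$;*

*(b) if $p=\infty$, then $\mathcal S_\Phi(h)\le\epsilon$ for every non-increasing $1$-Lipschitz $\Phi$;*

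*(c) if $p=\infty$, then the minimizability gaps of the hinge and abstention losses both vanish.*

For these $\gamma$ and small $\epsilon$ we have $4\epsilon\le\omega(\gamma,\epsilon)$. Theorems 3 and 6 therefore determine the optimal bound for the hinge loss:
$$\frac{\omega(\gamma,\epsilon)}{72}\ \le\ \sup\mathcal T_\gamma(h)\ \le\ 7\,\omega(\gamma,\epsilon). \tag{4}$$
The supremum is over all distributions with a $\kappa$-bounded marginal and all $h\in\mathcal H$ with $\mathcal S_{\Phi_{\rm hinge}}(h)\le\epsilon$. By (a), the dependence on the minimizability gap cannot be improved separately. By (c), neither can the dependence on the estimation error. By (b), no other non-increasing Lipschitz $\Phi$ has a better exponent for $p=\infty$.

These results also answer the question of choosing $\gamma$, in the minimax sense. Let $Q(\gamma,\epsilon)$ be the supremum, over the same distributions and hypotheses, of the expected abstention loss minus the Bayes misranking error. This quantity includes the cost of abstaining.

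**Corollary 7 (Choice of the threshold).** *Let $d\ge2$, $L\ge3$ and $\kappa\ge4$, and fix any cost $c>0$. For all sufficiently small $\epsilon$,*
$$Q(0,\epsilon)\le504\,\inf_{\gamma\ge0}Q(\gamma,\epsilon).$$

### 4.2 Negative results for Lipschitz functions

**Theorem 8 (Matching lower bound on the cube).** *Let $p=\infty$, $\mu=\lambda$ and $h(x)=-L\max_ix_i$. For every $r\in(0,\frac12]$ there are deterministic labels such that, for every non-increasing $1$-Lipschitz $\Phi$,*
$$\mathcal T_0(h)\ge2\cdot4^{-d}\,r^{d^2+d}\qquad\text{and}\qquad\mathcal S_\Phi(h)\le17L\,r^{d^2+d+1}.$$

Thus Theorem 4 does not extend to $\mathcal H_{\rm Lip}$. For $d=1$ the function $h$ is linear, so Theorem 4 also needs $d\ge2$: on an interval the optimal exponent is $2/3$. The results of this section are proved in Appendix H.

## 5. Conclusion

When the items have a bounded density, $\mathcal H$-consistency bounds for ranking hold without abstention. Their optimal exponents separate bipartite from general pairwise ranking, and shallow networks from general Lipschitz functions. We have not determined the exponent for $\mathcal H_{\rm Lip}$ under regular marginals when $p<\infty$. Under bounded marginals, our lower bound requires $L\ge3$ and covers the sigmoid loss only for $p=\infty$.

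## Appendix A. Related work

Regret bounds for bipartite ranking over all measurable functions were given by Clémençon et al. (2008), Agarwal (2014) and Gao and Zhou (2015). Distances between items play no role in that setting.

The closest work is that of Mao et al. (2023a,b). The abstention losses, the pointwise calculations behind Lemma 9, inequality (2) and the distribution-free impossibility results are theirs. Mohri and Zhong (2026) extend the impossibility to preference learning, and obtain bounds for margin-constrained sets and margin-shifted losses. We keep the losses and hypothesis sets unchanged and restrict only the marginal. Mao et al. (2025) improve $\mathcal H$-consistency bounds for classification under low-noise conditions, and bound ranking surrogates by classification surrogates. Ferrara et al. (2026) characterize the optimal abstention rule for a given ranker under a coverage constraint.

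Several of our tools have classical origins. Splitting at a threshold and then optimizing it is the standard low-noise argument (Bartlett et al., 2006). The set of misranked pairs in Lemma 10 is a Ferrers relation in the sense of Riguet (1951). Lemma 11 routes a pair through a third point, as in the comparison method of Diaconis and Saloff-Coste (1993). Bux et al. (2019) use chaining for non-local energies restricted to cones of directions.

## Appendix B. General tools

Fix a pair $(x,x')$ and let $\rho=\|x-x'\|$. Let $\delta=|2\eta(x,x')-1|$ in the general scenario and $\delta=|\eta(x)-\eta(x')|$ in the bipartite one. Let $u$ be the score difference, signed so that $u>0$ agrees with the Bayes order.

In both scenarios, the conditional surrogate risk is $a\Phi(u)+b\Phi(-u)$ for some $a,b\ge0$ with $a-b=\delta$ and $a+b\le1$. We write $\Delta$ for its calibration gap, so that $\mathcal S=\mathbb E[\Delta]$. The calibration gap of the abstention loss is at most $\delta1_{u\le0}1_{\rho>\gamma}$.

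Let $\psi(t)=\max\{-1,\min\{t,1\}\}$ for the hinge loss and $\psi=\tanh$ for the sigmoid loss. Both are odd and non-decreasing, and
$$\tfrac34\min\{t,1\}\le\psi(t)\le\min\{t,1\}\ \text{ for }t\ge0,\qquad\psi'\ge\tfrac25\ \text{ on }(-1,1). \tag{5}$$
We also set $s=\min\{1,1/L\}$.

**Lemma 9.**

*(i) For the hinge and sigmoid losses, $\Delta\ge\delta(\psi(L\rho)-\psi(u))$, with equality if $u=0$. In particular, $\Delta\ge\frac25\delta(L\rho-u)$ if $\rho\le s$.*

*(ii) For the exponential loss, $\Delta\ge\frac12\delta\min\{\delta,L\rho\}$ if $u\le0$.*

*(iii) If $\delta=1$ and $\Phi$ is non-increasing and $1$-Lipschitz, then $\Delta=\Phi(u)-\Phi(L\rho)\le L\rho-u$.*

*Proof.* (i) Since $\Phi\ge1-\psi$, the conditional risk is at least $a+b-\delta\psi(u)$. Equality holds for all $u$ for the sigmoid loss, and for $|u|\le1$ for the hinge loss. The minimum over $|u|\le L\rho$ is therefore $a+b-\delta\psi(L\rho)$. The last claim follows from (5).

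(ii) The conditional risk is $C(u)=(a+b)\cosh u-\delta\sinh u$, which is at least $C(0)$ for $u\le0$. With $t=\min\{\delta,L\rho\}$,
$$C(0)-C(t)\ge(\delta-t)\sinh t+(t\sinh t-\cosh t+1)\ge(\delta-t)t+\frac{t^2}2\ge\frac{\delta t}2.$$

(iii) Here $a=1$ and $b=0$. ∎

Inequality (2) follows from (i) and (5).

## Appendix C. General pairwise ranking (Proof of Theorem 1)

By (1) and (2), for every $r>0$,
$$\mathcal T_0\le\mathcal T_r+(\kappa r)^d\le\frac43\mathcal S+\frac{4\mathcal S}{3Lr}+(\kappa r)^d.$$
Take $\kappa r=(\kappa\mathcal S/L)^{1/(d+1)}$, or let $r\to0$ if $\mathcal S=0$.

For the converse, let $\eta(x,x')=1_{x_1'\ge x_1}$ if $\rho\le r$, and $\eta(x,x')=\frac12$ otherwise. Let $\pi=\Pr[\rho\le r]$, so that $\pi\ge(r/2)^d$ for $r\le2$. The hypothesis $h=0$ has $\mathcal T_0=\pi/2$. By Lemma 9(i),
$$0<\mathcal S\le Lr\pi\le2L\pi^{1+1/d}.$$
Hence $\mathcal T_0\ge\frac14(\mathcal S/L)^{d/(d+1)}$, and $\mathcal S\to0$ as $r\to0$. ∎

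## Appendix D. The hidden regret (Proof of Theorem 2)

**Lemma 10.** *Let $P,N\subseteq\mathcal X$ be measurable, let $\prec$ be $<$ or $\le$, and let $F=\{(x,x')\in P\times N:h(x)\prec h(x')\}$. Let $K$ be the set of pairs in $F$ at distance at most $\gamma$. Then $U=\mu^{\otimes2}(K)$ and $V=\mu^{\otimes2}(F\setminus K)$ satisfy $U^2\le\beta^2(U+2V)$.*

*Proof.* All integrals are with respect to $\mu$. The degrees $k_+(x)=\int1_K(x,x')\,dx'$ and $k_-(x')=\int1_K(x,x')\,dx$ are at most $\beta$ almost everywhere, and each has integral $U$. Let $\chi(x,z)=1_{h(x)<h(z)}+\frac121_{h(x)=h(z)}$, so that $\chi(x,z)+\chi(z,x)=1$. Then
$$\frac{U^2}2=\iint k_+(x)k_+(z)\chi(x,z)\,dx\,dz\le\beta\iiint1_P(x)\,\chi(x,z)\,1_K(z,x')\,dx\,dz\,dx'.$$
Where the last integrand is non-zero, we have $h(x)\le h(z)\prec h(x')$, and thus $(x,x')\in F$.

The triples with $(x,x')\in F\setminus K$ contribute at most $\beta V$ to the triple integral, as we see by integrating first in $z$. By symmetry in $x$ and $z$, those with $(x,x')\in K$ contribute
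$$\iiint1_K(x,x')1_K(z,x')\chi(x,z)\,dx\,dz\,dx'=\frac12\int k_-(x')^2dx'\le\frac{\beta U}2.$$
Therefore $U^2/2\le\beta^2(V+U/2)$. ∎

**Proof of the inequalities.** Choose $t$ uniformly in $[0,1]$ and, independently, $\prec$ uniformly in $\{<,\le\}$. Apply Lemma 10 with $P=\{\eta>t\}$ and $N=\{\eta\le t\}$. Since
$$(\eta(x)-\eta(x'))_+=\int_0^11_{\eta(x)>t\ge\eta(x')}\,dt, \tag{6}$$
formula (3) gives $\mathcal T_\gamma=2\mathbb EV$ and $\mathcal T_0-\mathcal T_\gamma=2\mathbb EU$. By Jensen's inequality,
$$(\mathcal T_0-\mathcal T_\gamma)^2\le4\,\mathbb EU^2\le4\beta^2\,\mathbb E[U+2V]=2\beta^2(\mathcal T_0+\mathcal T_\gamma).$$
With $Z=\mathcal T_0-\mathcal T_\gamma$, this reads $Z(Z-2\beta^2)\le4\beta^2\mathcal T_\gamma$, which forces $Z\le2\beta^2+2\mathcal T_\gamma$.

**Proof of sharpness.** Fix integers $k\ge1$ and $n\ge2$, and a mass $m\in(0,\frac1{2k})$. In mutually orthogonal subspaces of a Euclidean space, take:

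- two regular simplices $(p_i)_{i\le n}$ and $(q_i)_{i\le n}$ centered at $0$, with squared edge length $2$, so that their vertices have squared norm $1-1/n$;
- unit vectors $e,f_1,\dots,f_k$, and finitely many further unit vectors $g_l$.

For $j\le k$, block $j$ consists of the positive points $p_i+2f_j$ and the negative points $q_i+e/\sqrt n+2f_j$, each of mass $m/n$. Spread the remaining mass over negative points $2g_l$, each of mass at most $m$.

Let $\gamma^2=2-1/n$. Two distinct points are within distance $\gamma$ exactly when they lie in the same block and have opposite labels. Hence $\beta=(1+1/n)m$.

Let $h$ be linear, with $h(f_j)=j$, $h(e)=\sqrt n$, and $h=0$ on the other subspaces. It gives score $2j$ to the positives of block $j$, score $2j+1$ to its negatives, and score $0$ to the points $2g_l$. Thus
$$\mathcal T_0=k(k+1)m^2,\qquad\mathcal T_\gamma=k(k-1)m^2,\qquad(\mathcal T_0-\mathcal T_\gamma)^2=2m^2(\mathcal T_0+\mathcal T_\gamma).$$
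Rescale the points, $\gamma$ and $h$ to meet the norm constraints, and let $n\to\infty$. ∎

## Appendix E. Bounded marginals (Proof of Theorem 3)

At threshold $r$ we have $\beta\le(\kappa r)^d$. For the hinge and sigmoid losses, Theorem 2 and (2) give
$$\mathcal T_\gamma\le\mathcal T_0\le3\mathcal T_r+2(\kappa r)^{2d}\le4\mathcal S+\frac{4\mathcal S}{Lr}+2(\kappa r)^{2d}.$$
Take $\kappa r=(\kappa\mathcal S/L)^{1/(2d+1)}$, or let $r\to0$ if $\mathcal S=0$. This gives the second term of the minimum. The first follows directly from (2).

For the exponential loss, Lemma 9(ii) gives $\delta\le\sqrt{2\Delta}+2\Delta/(Lr)$ whenever $u\le0$ and $\rho>r$. By Jensen's inequality, $\mathcal T_r\le\sqrt{2\mathcal S}+2\mathcal S/(Lr)$. Theorem 2 with the same $r$ completes the proof. ∎

## Appendix F. The linear bound (Proof of Theorem 4)

For $\|\theta\|_q\le1$, let $D_\theta(\xi)=\|\xi\|-|\theta\cdot\xi|$. This function is non-negative, even, positively homogeneous and $2$-Lipschitz.

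**Lemma 11.** *Let $d\ge2$, let $\mu$ be $\kappa$-regular, and let $r=s/(96\kappa)$. For every $\eta$ and every $\theta$ with $\|\theta\|_q\le1$,*
$$\mathbb E[\delta\,1_{\rho\le r}]\le\frac{96}s\,\mathbb E\big[\delta\,D_\theta(X-X')\,1_{\rho\le s}\big].$$

*Proof.* We first show that every $x\in\mathcal X$ has a point $z_0\in\mathcal X$ with $D_\theta(z_0-x)\ge\frac13$. Since $d\ge2$, there is a unit vector $\xi$ with $\theta\cdot\xi=0$. If $\|x+\xi\|\ge\frac43$, take $z_0=-\xi$. Otherwise take $z_0=\frac34(x+\xi)\in\mathcal X$. In that case $z_0-x=\xi-z_0/3$, so $D_\theta(z_0-x)\ge D_\theta(\xi)-\frac23=\frac13$.

By convexity, the set
$$Z_x=\Big\{x+\frac s4\Big(\frac{23z_0+y}{24}-x\Big):\ y\in\mathcal X\Big\}$$
lies in $\mathcal X$. It is a ball of radius $s/96$. Every $z\in Z_x$ satisfies $\|z-x\|\le s/2$ and $D_\theta(z-x)\ge\frac s4(\frac13-\frac16)=\frac s{24}$.

Write $x\sim z$ if $\|z-x\|\le s$ and $D_\theta(z-x)\ge s/48$, and define
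$$J(x)=\int1_{x\sim z}\,|\eta(x)-\eta(z)|\,d\mu(z).$$
If $\|x-x'\|\le r\le s/96$, then every $z\in Z_x$ satisfies both $x\sim z$ and $x'\sim z$. Integrating $|\eta(x)-\eta(x')|\le|\eta(x)-\eta(z)|+|\eta(x')-\eta(z)|$ over $Z_x$ gives
$$(\inf f)\,(s/96)^d\,|\eta(x)-\eta(x')|\le J(x)+J(x').$$
Every ball of radius $r$ has mass at most $(\sup f)r^d\le(\inf f)(s/96)^d$. Integrating over the pairs with $\rho\le r$ therefore gives $\mathbb E[\delta1_{\rho\le r}]\le2\,\mathbb EJ(X)$. Finally, $1_{x\sim z}\le\frac{48}sD_\theta(z-x)1_{\|z-x\|\le s}$. ∎

**Proof of Theorem 4.** Let $g\in\mathcal H$ be arbitrary. There are weights $\pi_j\ge0$ with sum $1$ and vectors $\theta_j$ with $\|\theta_j\|_q\le1$ such that, for all $x,x'$,
$$|g(x)-g(x')|\le L\sum_j\pi_j|\theta_j\cdot(x-x')|.$$
For a linear function, take the single vector $w/W$. For a network, take $\pi_j=|v_j|/\Lambda$ and $\theta_j=w_j/W$, and give any remaining weight to $\theta=0$.

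If $u$ is the signed score difference of $g$, it follows that $L\sum_j\pi_jD_{\theta_j}(x-x')\le L\rho-u$. Averaging Lemma 11 over $j$ and applying Lemma 9(i), we get
$$\mathbb E[\delta1_{\rho\le r}]\le\frac{96}{Ls}\,\mathbb E[\delta(L\rho-u)1_{\rho\le s}]\le\frac{240}{Ls}\,\mathcal S_\Phi(g).$$
The left-hand side does not depend on $g$, so we may replace $\mathcal S_\Phi(g)$ by its infimum $\mathcal M_\Phi(\mathcal H)$. Since $Lr\le1$, inequality (2) now gives
$$\mathcal T_0(h)\le\mathcal T_r(h)+\mathbb E[\delta1_{\rho\le r}]\le\frac{128\kappa\,\mathcal S_\Phi(h)+240\,\mathcal M_\Phi(\mathcal H)}{Ls}.$$
This proves the upper bounds, because $Ls=\min\{L,1\}$ and $\mathcal M_\Phi(\mathcal H)\le\mathcal S_\Phi(h)$.

For $h=0$, we have $\mathcal T_0=\frac12\mathbb E\delta$ and $\mathcal S=\mathbb E[\delta\psi(L\rho)]\le2\min\{L,1\}\,\mathbb E\delta$. ∎

## Appendix G. Lipschitz functions (Proof of Theorem 5)

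For $d=1$, the claim follows from Theorem 3 and $\mathcal T_0\le1$. Let $d\ge2$. In this appendix, $|\cdot|$ applied to a set is Lebesgue measure, and constants depend only on $d$, $L$ and $\kappa$.

For $h\in\mathcal H_{\rm Lip}$ and a measurable partition $\mathcal X=P\cup N$, define
$$g(x,z)=\psi(L\|x-z\|)-\psi(h(x)-h(z))\ge0,\qquad G(x)=\int_Ng(x,z)\,dz,$$
$$G_P=\int_PG(x)\,dx,\qquad A_P=\big|\{(x,y)\in P\times N:h(x)\le h(y)\}\big|.$$

**Lemma 12.** *There are constants $C$ and $r_0\in(0,1)$ such that $A_P\le C(G_P/r+r^{d^2+d})$ for all $h$, all $P$ and all $r\in(0,r_0]$.*

The lemma implies the theorem as follows. We have $\kappa^{-d}\le f\le\kappa^d$. By (3), (6) and Lemma 9(i),
$$\mathcal T_0\le2\kappa^{2d}\int_0^1A_{\{\eta>t\}}\,dt,\qquad\mathcal S\ge2\kappa^{-2d}\int_0^1G_{\{\eta>t\}}\,dt.$$
Hence $\mathcal T_0\le C(\mathcal S/r+r^{d^2+d})$ for $r\le r_0$. If $\mathcal S=0$, let $r\to0$. If $0<\mathcal S\le r_0^{d^2+d+1}$, take $r=\mathcal S^{1/(d^2+d+1)}$. Otherwise use $\mathcal T_0\le1$.

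*Proof of Lemma 12.* Let $v_0=(s/8)^d$, and assume $r_0\le s/256$.

**Step 1: Balanced partitions.** We claim that $G_P$ is bounded below by a positive constant when $\min\{|P|,|N|\}\ge v_0$. Since $A_P\le4^d$, the lemma then holds for such partitions.

Suppose not, and take such partitions $(P_n,N_n)$ and functions $h_n$ with $h_n(0)=0$ and $G_{P_n}\to0$. Along a subsequence, $h_n\to h$ uniformly and $1_{P_n}\to\varphi$ weakly in $L^2(\mathcal X)$, where $0\le\varphi\le1$. Testing against product functions shows that $1_{P_n}(x)1_{N_n}(z)\to\varphi(x)(1-\varphi(z))$ weakly in $L^2(\mathcal X^2)$. Thus the function $g$ associated with $h$ satisfies
$$\iint\varphi(x)(1-\varphi(z))\,g(x,z)\,dx\,dz=0.$$

Let $K_+$ and $K_-$ be the supports of the measures $\varphi\,dx$ and $(1-\varphi)\,dx$. They are closed, have positive measure and cover $\mathcal X$. Since $g$ is continuous and non-negative, it vanishes on $K_+\times K_-$. But $g(x,z)+g(z,x)=2\psi(L\|x-z\|)>0$ for $x\ne z$, so $K_+\cap K_-$ has at most one point. This is impossible, because the cube is connected and, for $d\ge2$, remains connected when a point is removed.

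**Step 2: Reduction to close pairs.** Replacing $(P,N,h)$ by $(N,P,-h)$ preserves $A_P$ and $G_P$. By Step 1, we may therefore assume $|P|\le v_0$.

Pairs at distance more than $r$ contribute at most $G_P/\psi(Lr)\le CG_P/r$ to $A_P$. It remains to bound $\int_Pa(x)\,dx$, where
$$a(x)=\big|\{y\in N:\ \|y-x\|\le r,\ h(y)\ge h(x)\}\big|\le(2r)^d.$$
Call $x\in P$ *cheap* if $G(x)<r^{d+1}$, and let $P_1$ be the set of other points of $P$. Then $|P_1|\le G_P/r^{d+1}$, so $P_1$ contributes at most $2^dG_P/r$.

To study the cheap points, let
$$\zeta(x,z)=\|x-z\|-\frac{h(x)-h(z)}L\ge0.$$
By (5), $\zeta(x,z)\le\frac5{2L}g(x,z)$ when $\|x-z\|\le s$. Given $x\in\mathcal X$, a coordinate $i$, a sign $\sigma$ and $t\in(0,1]$ with $x+\sigma te_i\in\mathcal X$, consider the box
$$R=\{z\in\mathcal X:\ t/2\le\sigma(z_i-x_i)\le t,\ \ |z_j-x_j|\le t/4\text{ for }j\ne i\}.$$
Its volume is at least $2(t/4)^d$. If $z\in R$ and $\|y-x\|\le t/8$, then $\sigma(z_i-y_i)\ge3t/8\ge|z_j-y_j|$ for all $j\ne i$. So $\|z-y\|=\sigma(z_i-y_i)$, and likewise $\|z-x\|=\sigma(z_i-x_i)$. Consequently,
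$$\zeta(x,z)-\zeta(y,z)=\sigma(y_i-x_i)+\frac{h(y)-h(x)}L\qquad\text{for all }z\in R. \tag{7}$$

**Step 3: Cheap points lie in tubes.** We claim that the cheap points in any ball of radius $8r$ have measure at most $C_1r^{d^2}$, for a constant $C_1$.

Fix a cheap point $x$ in the ball, and let $t=s/2$. For each $i$, choose a sign $\sigma_i$ with $x+\sigma_ite_i\in\mathcal X$. The corresponding box satisfies $|R\cap N|\ge2v_0-|P|\ge v_0$.

Let $y$ be any cheap point in the ball. Then $\|y-x\|\le16r\le t/8$, and all points of $R$ are within distance $s$ of both $x$ and $y$. Averaging (7) over $R\cap N$ gives
$$\Big|\sigma_i(y_i-x_i)+\frac{h(y)-h(x)}L\Big|\le\frac5{2L}\cdot\frac{G(x)+G(y)}{v_0}\le Cr^{d+1}.$$
Hence $|\sigma_i(y_i-x_i)-\sigma_1(y_1-x_1)|\le2Cr^{d+1}$ for all $i\ge2$. The points $y$ of the ball with this property have measure at most $16r\,(4Cr^{d+1})^{d-1}=C_1r^{d^2}$, as claimed.

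Since $d\ge2$, we can decrease $r_0$ so that $C_1r^{d^2}\le r^d$ for all $r\le r_0$.

**Step 4: Summing over cheap points.** We distinguish three kinds.

*Points within distance $8r$ of a vertex of the cube.* By Step 3, they have measure at most $2^dC_1r^{d^2}$. They contribute at most $Cr^{d^2+d}$.

*Points $x$ with $|P\cap B(x,8r)|\ge(2r)^d$.* Let $P_2$ be the set of these cheap points. By Step 3, each $x\in P_2$ has $|P_1\cap B(x,8r)|\ge(2r)^d-r^d\ge r^d$, and each $y\in P_1$ has $|P_2\cap B(y,8r)|\le r^d$. Fubini's theorem gives $|P_2|\le|P_1|$. So $P_2$ contributes at most $2^dG_P/r$.

*All other cheap points.* Such a point $x$ has a coordinate $i$ with $|x_i|<1-8r$. Take $t=8r$, for which both signs $\sigma$ are allowed. Each of the two boxes lies in $B(x,8r)$ and has volume at least $2(2r)^d$, so $|R\cap N|\ge(2r)^d$.

If $y$ is counted in $a(x)$, then (7) gives $\zeta(x,z)\ge\sigma(y_i-x_i)$ for all $z\in R$. Averaging over $R\cap N$, for each of the two signs, gives $|y_i-x_i|\le CG(x)/r^d$. Hence
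$$a(x)\le(2r)^{d-1}\cdot\frac{2CG(x)}{r^d}=\frac{2^dC\,G(x)}r.$$
These points contribute at most $2^dCG_P/r$. Adding all contributions proves the lemma. ∎

## Appendix H. Negative results (Proofs of Theorem 6, Corollary 7 and Theorem 8)

**Proof of Theorem 6.** Set
$$r_\epsilon=\frac1\kappa\Big(\frac{\kappa\epsilon}L\Big)^{\frac1{2d+1}},\qquad r=\max\Big\{\frac\gamma6,r_\epsilon\Big\},\qquad m^2=\frac\epsilon{144Lr}.$$
Since $\epsilon/(Lr_\epsilon)=(\kappa r_\epsilon)^{2d}$, we have $m\le(\kappa r_\epsilon)^d\le(\kappa r)^d$. If $\epsilon_0$ is small enough, we also have $m\le\frac14$ and $22Lr\le1$. Consider the balls
$$A_0=B\big(\tfrac34e_1,\tfrac14\big),\qquad A_1=B(6re_1-4re_2,\,r),\qquad A_2=B(-2re_1+4re_2,\,r).$$
Label $A_0,A_1,A_2$ positive and $-A_0,-A_1,-A_2$ negative. Spread mass $m$ uniformly on each of the four small balls, and mass $\frac12-2m$ on each of $\pm A_0$.

The small balls lie within distance $11r\le\frac16$ of the origin. All six balls lie in $\mathcal X$, and their first coordinates show that they are disjoint. The density is at most $\max\{m/r^d,4^d\}\le\kappa^d$. The function $x_1+x_2$ is almost surely positive on the positive balls and negative on the others, so the distribution is linearly separable.

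*The target error.* Every pair in $A_2\times(-A_2)$ is misranked by $h$. Its second coordinates differ by more than $6r\ge\gamma$ almost surely. Hence
$$\mathcal T_\gamma(h)\ge2m^2=\frac\epsilon{72Lr}\ge\frac{\omega(\gamma,\epsilon)}{72}.$$

*The surrogate error.* On an oppositely labeled pair that meets a large ball, $u\ge L(\frac12-11r)\ge1$, so the hinge loss of $h$ is zero. The other oppositely labeled pairs have probability $8m^2$. On them $\rho\le22r$, and the positive item minus the negative item has mean $4re_1$. Lemma 9(iii) gives
$$\mathcal S_{\Phi_{\rm hinge}}(h)\le8m^2(22Lr-4Lr)=\epsilon.$$

*Property (a).* For any $w\cdot x+b$ in $\mathcal H_{\rm lin}$, score differences between small balls are at most $22Lr\le1$ in absolute value. The hinge loss is affine in this range, so these pairs contribute exactly $8m^2(1-4rw_1)$ to the expected loss. This is minimized at $w=Le_1$, where all other pairs contribute zero.

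*Property (b).* Let $p=\infty$. On an oppositely labeled pair that meets a large ball, the norm of the difference is attained in the first coordinate. For two large balls this holds because $1\ge\frac12$. For a large and a small ball it holds because $\frac12-7r\ge\frac14+5r$, as $r\le\frac1{66}$. Thus $u=L\rho$ on all these pairs, and Lemma 9(iii) gives $\mathcal S_\Phi(h)\le\epsilon$ as before.

*Property (c).* Let $p=\infty$. Remove $\pm A_1$, and replace $\pm A_0$ by $\pm B(\frac34(e_1+e_2),\frac14)$, each with mass $\frac12-m$. Both $Lx_1$ and $Lx_2$ have zero hinge loss on pairs that meet a large ball. On $A_2\times(-A_2)$ we have $\|x-x'\|=x_2-x_2'$. So $Lx_2$ has zero calibration gap almost surely for both losses, and both minimizability gaps vanish. The hypothesis $h=Lx_1$ still has $\mathcal T_\gamma(h)\ge2m^2$, and now $\mathcal S_{\Phi_{\rm hinge}}(h)=2m^2(8Lr+4Lr)\le\epsilon$. ∎

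**Proof of Corollary 7.** Bounded marginals have no atoms, so (4) gives $Q(0,\epsilon)\le7\omega(0,\epsilon)$. It suffices to show that $Q(\gamma,\epsilon)\ge\omega(0,\epsilon)/72$ for all $\gamma$. Take $\epsilon$ small enough that $r_\epsilon\le1/(4L)$.

If $\gamma\le r_\epsilon$, then $\omega(\gamma,\epsilon)=\omega(0,\epsilon)$. The distribution of Theorem 6 has Bayes error zero, and the expected abstention loss of $h$ is at least $\mathcal T_\gamma(h)\ge\omega(0,\epsilon)/72$.

If $\gamma>r_\epsilon$, take $\mu=\lambda$ and a constant label. Then $\mathcal S=0$ and the Bayes error is zero. By (1), the expected abstention loss is at least $c(r_\epsilon/2)^d$. For small $\epsilon$, this exceeds $\omega(0,\epsilon)=(\kappa r_\epsilon)^{2d}$. ∎

**Proof of Theorem 8.** Translate the cube to $[0,2]^d$, which changes $h$ only by a constant. Label positive exactly the tube
$$P=\{x:\ r\le x_1\le2r,\ \ x_1-r^{d+1}\le x_i\le x_1\text{ for }i\ge2\}.$$
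Its volume is $r\cdot r^{(d+1)(d-1)}=r^{d^2}$. Every point of $[0,r)^d$ is negative and scores higher than every point of $P$. Hence $\mathcal T_0(h)\ge2\cdot4^{-d}r^{d^2+d}$.

Let $x\in P$ and $z\notin P$, and write $\bar z=\max_iz_i$. By Lemma 9(iii),
$$\Delta\le L\big(\|x-z\|-(\bar z-x_1)\big).$$
If $\bar z\ge4r$, then for every $i$,
$$z_i-x_i\le\bar z-x_1+r^{d+1}\qquad\text{and}\qquad x_i-z_i\le2r\le\bar z-x_1,$$
so $\Delta\le Lr^{d+1}$. Otherwise $z\in[0,4r]^d$, and $\Delta\le2L\|x-z\|\le8Lr$. Integrating,
$$\mathcal S_\Phi(h)\le2\cdot4^{-d}\,r^{d^2}\big(2^dLr^{d+1}+(4r)^d\cdot8Lr\big)\le17L\,r^{d^2+d+1}.\qquad∎$$
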